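\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pool}{\mathsf{Pool}}
\newcommand{\pt}{\mathsf{pt}}

\title{The Round Complexity of Reconciling Models\\ for Downstream Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two equally accurate predictive models can recommend different actions. Du, Ngo and Wu (2024) ask for an update after which the models agree on their recommendations, neither is less accurate, and none of $m$ downstream decision-makers loses more than $\eps$. Calibration-based methods for this task consult the labels in adaptive rounds, and the standard bound on the number of rounds is of order $\eps^{-2}$. We show that the optimal number is $\min\{m,\eps^{-2/3}\}$, up to logarithmic factors, once the label dimension is at least this large. Here the feature distribution is known, and a round reveals polynomially many approximate averages of the labels. The lower bound holds for every procedure, even when each decision-maker has two actions and only coarse agreement is required. The matching algorithm returns deterministic models and never increases either Brier score. We also give an example in which the loss guarantee stated by Du, Ngo and Wu fails with two decision-makers.
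\end{abstract}

\section{Introduction}

A hospital may hold two diagnostic models of equal accuracy that recommend different treatments for many patients. Discarding one of them is not an adequate solution when several departments act on the predictions, because each department may be served best by a different model. Du, Ngo and Wu \cite{DNW} therefore propose to \emph{reconcile} the models. The updated models should be no less accurate than before, should not increase any decision-maker's loss, and should recommend the same actions on most of the population.

Their algorithm, ReDCal, is sequential. It measures the average label on some subpopulations, patches a model, recomputes the subpopulations, and measures again. Each repetition is a new pass over the labeled data, or a new request to whoever holds the outcomes. Their bound on the number of outer time-steps does not depend on the permitted loss increase $\eps$. However, every time-step calls a calibration subroutine, and the available bound on the iterations of that subroutine is quadratic in $1/\eps$.

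We ask how much of this sequential work is necessary. Some of it is: there are instances on which every procedure that stops after $R$ rounds either fails to reconcile the models or harms a decision-maker by about $R^{-3/2}$. We also show that this rate can be attained. It improves on the rate $R^{-1/2}$ given by the usual analysis of calibration.

\paragraph{Overview of Paper.} Let $m$ be the number of decision-makers and $d$ the label dimension.
\begin{itemize}
\item In Section~\ref{sec:prelim}, we define the problem and the notion of a round. We show that with two decision-makers, one time-step of ReDCal can raise a loss by almost $1/2$, whatever its calibration tolerance.
\item In Section~\ref{sec:lower}, we prove that every procedure needs $\widetilde\Omega(\min\{m,d,\eps^{-2/3}\})$ rounds. The hard instance has a chain of decision-makers in which protecting one of them exposes the next.
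\item In Section~\ref{sec:upper}, we give a procedure that meets all three requirements in $\widetilde O(\min\{m,\eps^{-2/3}\})$ rounds. The bound does not depend on the number of actions. It is logarithmic in the dimension and in the agreement parameters.
\end{itemize}

\subsection{Related Work}

\paragraph{Model multiplicity.} Roth, Tolbert and Weinstein \cite{RTW} reconcile probability forecasts by patching the regions where they differ. The work closest to ours, \cite{DNW}, combines this idea with decision calibration \cite{Zhao}, and we use its formulation. Globus-Harris et al.\ \cite{GGKR} compete with several policies by making one model unbiased both on its own decisions and on theirs. Their number of updates is quadratic in the inverse bias tolerance. We know of no earlier lower bound on rounds that applies to all reconciliation procedures.

\paragraph{Calibration and omniprediction.} A single model that serves every decision-maker as well as both inputs is an omnipredictor \cite{omni} for a class of two benchmarks. Boosting in the style of multi-calibration finds one with $\widetilde O(\eps^{-2})$ updates \cite{HKRR,lossOI}. For binary labels and a known feature distribution, Casacuberta et al.\ \cite{imitate} obtain omniprediction from $O(\eps^{-2})$ calls to a conditional multi-accuracy oracle, or $O(\eps^{-1})$ calls for smooth losses. Their lower bounds concern their own algorithm.

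Our procedure belongs to a second line of work, which plays multiplicative weights over objectives against a minimax predictor \cite{GT,HTY}; see also \cite{CV}. The minimax step (Lemma~\ref{lem:pool}) is a standard form of Wald's complete class argument \cite{Wald}. Our rounding step is a simple version of the one in \cite{NR}. What is new in the algorithm is the way it raises the benchmarks and batches the updates.

\paragraph{Adaptivity.} Our access model is the statistical query model of Kearns \cite{Kearns}. Hiding a parity from such queries is classical \cite{BFJKMR}, and was used to show that adaptivity helps in \cite{KLNRS}. Our contribution is a family of losses that forces a procedure to learn a long parity on which neither input model has any information. On the algorithmic side, we borrow the observation that one-sided width bounds speed up multiplicative weights \cite{AHK}. We also borrow the ``smooth until proven guilty'' principle of Karmarkar, O'Carroll and Sidford \cite{KOS1,KOS2}, who solve matrix games with $\widetilde O(\eps^{-2/3})$ matrix-vector products. Lower bounds for that problem \cite{KS} do not imply ours, since one of our rounds could read a whole matrix.

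\section{Problem Formulation}\label{sec:prelim}

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, $u^+=\max\{u,0\}$ and $u^-=\max\{-u,0\}$. The feature space $\cX$ is finite, but none of our bounds depends on its size. Pairs $(x,y)$ are drawn from a distribution $\cD$ with feature marginal $\mu$. We treat both settings of \cite{DNW}, with $d\ge2$:
\begin{itemize}
\item \emph{Multi-class:} $y$ is one-hot, $\cP$ is the probability simplex in $\mathbb R^d$, and $\Lambda=1$.
\item \emph{Regression:} $y\in\cP=[0,1]^d$, and $\Lambda=d$.
\end{itemize}
A predictor is a map $f:\cX\to\cP$, and $f^*(x)=\E[y\mid x]$.

\subsection{Model Evaluation and Downstream Losses}

The Brier score is $B(f)=\E\|f(x)-y\|_2^2=B(f^*)+\E\|f(x)-f^*(x)\|_2^2$. A loss $\ell$ assigns a vector $\ell_a\in[0,1]^d$ to each of $K$ actions, and action $a$ costs $\ip{y}{\ell_a}\in[0,\Lambda]$. Given a prediction $q$, the decision-maker plays a minimizer $\pi_\ell(q)$ of $\ip{q}{\ell_a}$, with ties broken by a fixed, known rule. We write $L_\ell(f)=\E\ip{y}{\ell_{\pi_\ell(f(x))}}$. Throughout, $\cL$ is a family of $m$ losses. Margins and loss increases are measured in units of the loss range $\Lambda$.

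\begin{definition}[Reconciliation]
A pair $(g_1,g_2)$ is an $(\alpha,\eta,\eps)$-reconciliation of $(f_1,f_2)$ if the following hold for $i\in\{1,2\}$ and all $\ell\in\cL$.
\begin{enumerate}
\item[(R1)] $B(g_i)\le B(f_i)$.
\item[(R2)] $L_\ell(g_i)\le L_\ell(f_i)+\eps\Lambda$.
\item[(R3)] For all $a\ne a'$, the disagreement event $E_{\ell,a,a'}$ has mass less than $\eta$. This is the set of $x$ with $\pi_\ell(g_1(x))=a$, $\pi_\ell(g_2(x))=a'$, and
\[
\max\{\ip{g_1(x)}{\ell_{a'}-\ell_a},\ \ip{g_2(x)}{\ell_a-\ell_{a'}}\}>\alpha\Lambda .
\]
\end{enumerate}
\end{definition}

These requirements correspond to the three output guarantees in Theorem~3.2 of \cite{DNW}.

\subsection{Rounds of Access to the Labels}

\begin{definition}[Procedure]
A query is a function $\phi:\cX\to[-1,1]^d$. A valid answer is any number within $\tau$ of $\E\ip{y}{\phi(x)}/\Lambda$. An $(R,Q,\tau)$-procedure is a randomized algorithm that knows $\mu,f_1,f_2,\cL$ and submits at most $R$ rounds of at most $Q$ queries each. A round may depend on all earlier answers. The procedure \emph{finds} a reconciliation if it outputs one with probability at least $2/3$, however the valid answers are chosen.
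\end{definition}

The vector $\E[y\,\mathbf 1_E(x)]$ for an event $E\subseteq\cX$ takes $d$ queries. Thus one iteration of ReDCal, or of its subroutine, corresponds to one round with $Q=O(mK^2d)$. A general procedure may ask about arbitrary events, compute without limit, and output predictors that are not built from patches. In the multi-class setting, our queries are exactly the statistical queries. The tolerance $\tau$ stands for sampling or rounding error. It also prevents a single real number from encoding the whole distribution.

\subsection{Limitations of Prior Works}

In one time-step, ReDCal takes the disagreement event of largest mass and selects the model that is more wrong about the corresponding loss gap. It adds that model's mean residual to it on the event, and then decision-calibrates it there to tolerance $\beta$. Theorem~3.2(3) of \cite{DNW} states that $T_i$ such updates of $f_i$ raise each loss in $\cL$ by at most $T_i\beta\sqrt d K$. The proof uses that the old best response is constant on the event. This is true for the loss that defines the event, but it can fail for the other losses.

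\begin{theorem}\label{thm:example}
For every $\gamma\in(0,1/8)$ there is a regression instance with $d=4$ and $K=m=2$ on which ReDCal stops after one time-step and raises a loss by $1/2-2\gamma$. This holds for every $\beta>0$, every $\eta\in(0,1)$, and every unnormalized margin in $(0,1)$.
\end{theorem}

\begin{proof}
Write $[s,t]$ for $(s,1-s,t,1-t)$. Let $\cX=\{1,2\}$ with $\mu(1)=1/2-2\gamma$. The label is $[1,0]$ at $x=1$ and $[1,1]$ at $x=2$. The loss $\ell$ has vectors $e_1,e_2$, and $\ell'$ has vectors $e_3,e_4$. With $\delta=2\gamma-4\gamma^2>\gamma$, let
\[
f_1(1)=[0,\tfrac12-\gamma],\qquad f_1(2)=[0,\tfrac12+\gamma],\qquad f_2=f_1+(1,-1,\delta,-\delta).
\]
For $\ell$, the models disagree on all of $\cX$ with margin $1$. For $\ell'$, their actions differ only at $x=1$. ReDCal therefore selects $\ell$ and the event $\cX$. It patches $f_1$, because $f_2$ predicts the loss gap of $\ell$ exactly. The mean residual of $f_1$ is $(1,-1,\delta,-\delta)$, so the patch turns $f_1$ into $f_2$.

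Both best responses are constant under $f_2$, and $\E[y-f_2(x)]=0$. The subroutine thus makes no change, and ReDCal stops. Finally, $L_{\ell'}(f_1)=0$ and $L_{\ell'}(f_2)=\mu(1)$.
\end{proof}

The guarantee can be restored by also calibrating against the decisions of the original models, as in \cite{GGKR,lossOI}. The example shows the difficulty that our lower bound iterates: a repair made for one decision-maker can harm another.

\section{A Lower Bound for Every Procedure}\label{sec:lower}

We construct label means that carry $r$ signals, each equal to the previous one times an unknown feature. For every candidate relation between consecutive signals, some decision-makers pay a small fee to bet against that relation. They are harmed whenever a prediction violates a true relation. Both input models predict zero for all signals, which violates nothing. Reconciling the models forces the first signal to be nonzero, and the relations then propagate it along the chain.

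A round of queries reveals only a few more links. A procedure that stops early must therefore break some link on most of the population. At best it spreads the breaks evenly over the $r$ links. Since $r$ orthogonal signals fit in $\cP$ with amplitude about $r^{-1/2}$, the resulting harm is about $r^{-3/2}$.

\subsection{The Hard Instance}

Let $d$ be a power of two, let $\eps,\tau\in(0,1/2)$, and let $c_1>0$ be a small absolute constant. Put
\[
\lambda=\ln\frac{dQ}{\eps\tau},\qquad
r=\Big\lfloor \frac{c_1\min\{m,d,\eps^{-2/3}\}}{\lambda}\Big\rfloor,\qquad
\rho=\frac1{16\sqrt{r\lambda}},\qquad k=\lceil\log_2(1200r)\rceil,
\]
and assume $r\ge10$. Let $M=1$ in the multi-class setting and $M=d/2$ in regression, so that $\Lambda/2\le M\le\Lambda$.

\paragraph{Coordinates.} From a Hadamard matrix, take $3r+2$ vectors in $\{\pm1\}^d$ that are orthogonal to each other and to $\mathbf 1$. Call them $\mathbf s_1,\mathbf s_2$, $\mathbf z_{j,b}$ and $\mathbf v_j$, for $j\in[r]$ and $b\in\{0,1\}$. Define
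\[
\pt(s,z,v)=\frac Md\Big(\mathbf 1+\frac{s_1\mathbf s_1+s_2\mathbf s_2}{16}+\rho\sum_{j,b}z_{j,b}\mathbf z_{j,b}+\rho\sum_jv_j\mathbf v_j\Big).
\]
Conversely, a nonzero $q\in[0,1]^d$ with normalization $\bar q=q/\|q\|_1$ has coordinates
\[
s_i(q)=16\ip{\bar q}{\mathbf s_i},\qquad z_{j,b}(q)=\ip{\bar q}{\mathbf z_{j,b}}/\rho,\qquad v_j(q)=\ip{\bar q}{\mathbf v_j}/\rho .
\]
We also set $v_0=(s_1+s_2)/2$.

\paragraph{Distribution and models.} Let $\mu$ be uniform on $\cX=\{\pm1\}^{[r]\times\{0,1\}}$. A secret $\theta\in\{0,1\}^r$ defines the parities $\chi_0=1$ and $\chi_j(x)=\chi_{j-1}(x)\,x_{j,\theta_j}$. With $\chi=(\chi_1,\dots,\chi_r)$, let
\[
f_1(x)=\pt((1,-1),x,0),\qquad f_2(x)=\pt((-1,1),x,0),\qquad f^*(x)=\pt((1,1),x,\chi(x)).
\]
We modify these maps on rare points to keep them in $\cP$. Call $x$ \emph{flat} if $\|\rho\sum_{j,b} x_{j,b}\mathbf z_{j,b}\|_\infty\le1/4$. Call it \emph{good} if it is flat and $\|\rho\sum_j\chi_j(x)\mathbf v_j\|_\infty\le1/4$. Reset $f_1(x)$ and $f_2(x)$ to $\pt(0,0,0)$ when $x$ is not flat. Reset $f^*(x)$ to $\pt(0,0,0)$ when $x$ is not good. The label is drawn from $f^*(x)$ in the multi-class setting and equals $f^*(x)$ in regression.

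\paragraph{Losses.} Any affine function $F$ of the coordinates can be written as $F(q)=\ip{\bar q}{u_F}$ for a vector $u_F$. If $\kappa\|u_F\|_\infty\le1$, the \emph{bet on $F$ with stake $\kappa$} is the two-action loss
\[
\ell_{\rm pass}=(\mathbf 1+\kappa u_F)/2,\qquad \ell_{\rm bet}=(\mathbf 1-\kappa u_F)/2 .
\]
It satisfies
\begin{equation}\label{eq:bet}
\ip{q}{\ell_{\rm pass}-\ell_{\rm bet}}=\kappa\|q\|_1F(q),
\end{equation}
so its decision-maker bets when $F(q)>0$ and passes when $F(q)<0$. For $j\in[r]$, $b\in\{0,1\}$ and $\sigma,\xi\in\{\pm1\}$, define the \emph{checks}
\[
\underbrace{1-\sigma z_{j,b}}_{\text{feature check}}\qquad\text{and}\qquad
\underbrace{\xi(v_j-\sigma v_{j-1})-(1-\sigma z_{j,b})}_{\text{link check}} .
\]
The family $\cL$ has two kinds of members.
\begin{itemize}
\item For $i\in\{1,2\}$, \emph{principal} $i$ has the bet on $1/2-s_i$ with stake $1/20$.
\item For every check $T$ and fee $h\in\{2^{-1},\dots,2^{-k}\}$, an \emph{auditor} has the bet on $T-h$ with stake $\rho/4$.
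\end{itemize}
The stakes are admissible, since $\|u_F\|_\infty\le16.5$ for principals and $\|u_F\|_\infty\le3/\rho+2\le4/\rho$ for auditors. None of $\mu,f_1,f_2,\cL$ depends on $\theta$.

\subsection{The Lower Bound}

This instance gives our main result. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $d$ be a power of two, let $m,Q\ge1$ and $\eps,\tau\in(0,1/2)$, and suppose that
\[
R_0:=\frac{c\,\min\{m,\ d,\ \eps^{-2/3}\}}{\ln^2(dQ/(\eps\tau))}\ge1 .
\]
In both settings, there are $\mu,f_1,f_2,\cL$ and a set of distributions with marginal $\mu$ such that:
\begin{enumerate}
\item $\cL$ has at most $m$ losses, each with two actions.
\item $B(f_1)=B(f_2)$ under every distribution in the set.
\item Every $(R,Q,\tau)$-procedure that finds a $(\frac1{200},\frac1{10},\eps)$-reconciliation under every distribution in the set has $R\ge R_0$.
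\end{enumerate}
\end{theorem}

\begin{remark}
The agreement parameters here are constants. Hence no procedure has a total round count independent of $\eps$ that is logarithmic in $m$ and $d$. For $m$ and $d$ of order $\eps^{-2/3}$, the bound remains $\eps^{-2/3+o(1)}$ even if $Q$ and $1/\tau$ are $\exp(\eps^{-o(1)})$. In the multi-class setting the proof does not need (R1), so the bound also applies to omniprediction against two benchmarks.
\end{remark}

\section{Reconciling in the Optimal Number of Rounds}\label{sec:upper}

We treat accuracy as one more objective. Enumerate $\cL=\{\ell^1,\dots,\ell^m\}$, and for $q,y\in\cP$ define
\[
c_0(q,y)=\frac{\|q\|_2^2-2\ip qy}{2\Lambda},\qquad c_j(q,y)=\frac{\ip{y}{\ell^j_{\pi_{\ell^j}(q)}}}{\Lambda}\quad(j\in[m]).
\]
Until the last step we work with randomized predictors $G$, which assign a finitely supported distribution on $\cP$ to each $x$. For a predictor $p$, let
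\[
C_j(G;p)=\E_{x\sim\mu}\E_{q\sim G(x)}\,c_j(q,p(x)),\qquad C_j(G)=C_j(G;f^*).
\]
Then $C_j=L_{\ell^j}/\Lambda$ for $j\in[m]$, and $C_0$ equals $B/(2\Lambda)$ up to an additive constant. If $p$ is known, computing $C_j(G;p)$ takes no queries. To \emph{test} $G$ is to obtain estimates $\widehat C_j(G)$ within $\tau$ of $C_j(G)$ for $j=0,\dots,m$. This takes $m+1$ queries.

\subsection{The Reconcile Procedure}

Each objective $j$ has a fixed \emph{target} $b_j^*=\min_i\widehat C_j(f_i)$. It also has a \emph{champion} $H_j$, a tested predictor with recorded estimate $b_j\le b_j^*$. Its \emph{surplus} is $S_j=b_j^*-b_j$. The procedure combines three operations.

\paragraph{Pooling.} Given weights on the objectives, $\Pool$ returns one randomized predictor whose weighted cost is at most that of the separate champions, up to $\tau$. It uses no labels (Lemma~\ref{lem:pool}). Running multiplicative weights against $\Pool$ gives the usual bound of $\widetilde O(\eps^{-2})$ steps.

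\paragraph{Ratcheting.} To \emph{ratchet} with a tested predictor $G$ is to set $H_j=G$ and $b_j=\widehat C_j(G)$ for every $j$ with $\widehat C_j(G)<b_j$. A gain made once is then demanded in all later steps. We can therefore overcount gains by a constant factor, which permits a constant learning rate and leaves $\widetilde O(\eps^{-1})$ steps. The overcounting is done by the function $\psi(u)=u^+-3u^-$.

\paragraph{Speculation.} We simulate $N$ steps using a surrogate $p$ in place of $f^*$, and then test all of them in one round. If the surrogate's estimates were right to within $1/N$, we keep the steps. Otherwise we improve the surrogate, which can happen only $O(N^2\ln d)$ times. The total $\widetilde O(1/(\eps N)+N^2)$ is smallest at $N\approx\eps^{-1/3}$.

\medskip
For $\alpha,\eta,\eps\in(0,1/2)$, the parameters are
\begin{gather*}
\zeta=\frac{\min\{\alpha^2\eta,\eps^2\}}{16d},\qquad \Gamma=16\ln m+16\log_2\frac2\zeta+8,\qquad N=\lceil\eps^{-1/3}\rceil,\qquad T=\Big\lceil\frac{4\Gamma}{\eps N}\Big\rceil,\\
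\mu_0=\frac{\zeta^2}{32\ln(10(m+1))},\qquad \tau=\min\Big\{\frac{\zeta}{27TN},\frac{\zeta\mu_0}{16d}\Big\}.
\end{gather*}
A first round either solves the problem or supplies champions with $S_0\ge\zeta$ (Lemma~\ref{lem:start}). We then run the algorithm below, which uses the exponential weights learner of Fact~\ref{fact:hedge}. A final round makes the output deterministic (Lemma~\ref{lem:round}).

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: Speculative Reconcile}
\smallskip\hrule\smallskip
\noindent Set $W_j=1$ for $j\in[m]$. At each $x$, start a learner with step size $1/N$, and let $p(x)$ denote its current point. Repeat the following \emph{phase} until $T$ phases have been accepted.
\begin{enumerate}
\item Test $p$ (one round) and ratchet with it.
\item Set $w_j=W_j$ for $j\in[m]$. For $n=1,\dots,N$:
\begin{enumerate}
\item Set $w_0=\frac{8}{NS_0}\sum_{j\in[m]}w_j$ and $G^n=\Pool(w,H)$.
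\item For $j\in[m]$, multiply $w_j$ by $\exp\big(\psi(C_j(G^n;p)-b_j)/16\big)$.
\end{enumerate}
\item Test $G^1,\dots,G^N$ (one round). Let $u_j^n=\widehat C_j(G^n)-b_j$ for $j=0,\dots,m$.
\item If $|C_j(G;p)-\widehat C_j(G)|>1/N$ for some $j\in[m]$ and $G\in\{p,G^1,\dots,G^N\}$, the phase is \emph{refuted}. Take one such pair, and let $\sigma$ be the sign of $C_j(G;p)-\widehat C_j(G)$. Give the learner at each $x$ the vector $\sigma\,\E_{q\sim G(x)}\ell^j_{\pi_{\ell^j}(q)}$.
\item If the phase is not refuted and $u_0^n\ge-S_0$ for all $n$, it is \emph{accepted}. In that case, multiply each $W_j$ by $\exp\big(\sum_n\psi(u_j^n)/16\big)$.
\item Ratchet with $G^1,\dots,G^N$.
\end{enumerate}
\noindent Output the uniform mixture of the $TN$ predictors $G^n$ from accepted phases.
\smallskip\hrule\medskip

When $m<\eps^{-2/3}$, we replace Algorithm~1 by a cutting-plane search over the pooling weights (Lemma~\ref{lem:cut}). The guarantees are as follows, and the proofs are in Appendix~\ref{app:upper}.

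\begin{theorem}\label{thm:upper}
In both settings, for all $\alpha,\eta,\eps\in(0,1/2)$, there is a procedure such that for every $\cD$, $f_1,f_2$ and family of $m$ losses:
\begin{enumerate}
\item It uses $R=O\big(\min\{m,\eps^{-2/3}\}\cdot\ln\frac{md}{\alpha\eta\eps}\big)$ rounds.
\item Both $Q$ and $1/\tau$ are polynomial in $m,d,1/\alpha,1/\eta,1/\eps$.
\item With probability at least $9/10$, it outputs an $(\alpha,\eta,\eps)$-reconciliation.
\item The two outputs are identical, unless the inputs already satisfy (R3).
\end{enumerate}
\end{theorem}

\begin{remark}
Theorems~\ref{thm:lower} and~\ref{thm:upper} match up to logarithmic factors when $\alpha\le1/200$, $\eta\le1/10$, and $d\ge\min\{m,\eps^{-2/3}\}$ is a power of two. For example, consider regression with $m=d$, constant $\eta$, and a margin and loss increase that are constant in the unnormalized units of \cite{DNW}. Their bound on outer time-steps is then $O(d^2)$, while the optimal total number of rounds is $\widetilde\Theta(d^{2/3})$.
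\end{remark}

\section{Conclusion}

In sufficiently high dimension, reconciling two models without harming any of $m$ decision-makers by more than $\eps$ takes $\min\{m,\eps^{-2/3}\}$ rounds of access to the labels, up to logarithmic factors. The lower bound concerns adaptivity. It does not constrain the sample size of an algorithm that inspects individual labeled examples. Two cases remain open. Our bounds do not meet when $d$ is much smaller than both $m$ and $\eps^{-2/3}$. In addition, speculation uses the feature distribution, and we do not know the optimal number of rounds when that distribution must also be learned by queries.

\appendix
\section{Proofs of Section~\ref{sec:lower}: A Lower Bound for Every Procedure}\label{app:lower}

We first fix $c_1$. Since $\lambda>1$ and $r\le d$, we have $k=O(\lambda)$. The definition of $r$ gives $\eps(r\lambda)^{3/2}\le c_1^{3/2}$. A sufficiently small $c_1$ therefore ensures
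\begin{equation}\label{eq:params}
3r+3\le d,\qquad |\cL|=12kr+2\le m,\qquad 241\eps\le\frac1{100},\qquad \frac{72rk\eps}{\rho}\le\frac1{200}.
\end{equation}
Until Lemma~\ref{lem:hide}, the secret $\theta$ is fixed and probabilities are over $x\sim\mu$.

\begin{lemma}\label{lem:basic}
We have $\Pr[x\text{ is not good}]\le\min\{\eps,\tau/2\}$. Moreover, $B(f_1)=B(f_2)\le B(f^*)+\frac{5M^2}{256d}$.
\end{lemma}

\begin{proof}
The $x_{j,b}$ are independent uniform signs, and so are $\chi_1,\dots,\chi_r$. By Hoeffding's inequality, each entry of either sum in the definition of a good point exceeds $1/4$ in absolute value with probability at most $2\exp(-1/(64r\rho^2))=2e^{-4\lambda}$. A union bound gives $4de^{-4\lambda}\le\eps\tau/16$.

By orthogonality, $(d/M^2)\|f_i(x)-f^*(x)\|_2^2$ equals $4/256+r\rho^2$ on good points. It equals $2/256+2r\rho^2$ on the other flat points, and $0$ elsewhere. These values do not depend on $i$, and $r\rho^2\le1/256$.
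\end{proof}

In the next two lemmas, $(g_1,g_2)$ is a $(\frac1{200},\frac1{10},\eps)$-reconciliation. We use the following observation for both principals and auditors. Suppose that, for some loss, $f_i$ induces an optimal action at every good point. Suppose also that $g_i$ induces an action whose conditional expected loss is larger by at least $\delta M$ on a set $A$ of good points. At any point that is not good, $g_i$ saves at most $\|f^*(x)\|_1=M$. Then (R2) and Lemma~\ref{lem:basic} give $\delta M\mu(A)\le\eps\Lambda+\eps M$, and hence
\begin{equation}\label{eq:harm}
\delta\,\mu(A)\le3\eps .
\end{equation}
We start by showing that agreement forces the first signal to be nonzero.

\begin{lemma}\label{lem:source}
With probability at least $0.81$, the point $x$ is good, $g_1(x)\ne0$, and $v_0(g_1(x))\ge1/4$.
\end{lemma}

\begin{proof}
We discard three sets of points.

First, discard the points with $\|g_1(x)\|_1<M/2$. There are none in the multi-class setting. In general they satisfy $\|g_1(x)-f^*(x)\|_2^2\ge M^2/(4d)$, so by (R1) and Lemma~\ref{lem:basic} their mass is at most $20/256<0.08$.

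Second, discard the points that are not good, and those where principal $i$ bets under $g_i$ for some $i$. At a good point, principal $i$ passes under $f_i$, and by \eqref{eq:bet} betting costs $M/40$ more. By \eqref{eq:harm}, the discarded mass is at most $\eps+2\cdot120\eps\le0.01$.

Third, discard the event $E_{\ell,\mathrm{bet},\mathrm{pass}}$ of principal $2$. Its mass is less than $0.1$ by (R3).

Let $q=g_1(x)$ at a remaining point. Principal $1$ passes at $q$, so $s_1(q)\ge1/2$. Principal $2$ passes under $g_2$, so at $q$ she either passes or bets with margin at most $\Lambda/200$. In both cases,
\[
\tfrac1{20}\|q\|_1\big(\tfrac12-s_2(q)\big)\le\Lambda/200 .
\]
Since $\|q\|_1\ge\Lambda/4$, this gives $s_2(q)\ge0$. Hence $v_0(q)\ge1/4$.
\end{proof}

Next, the auditors carry this signal to the end of the chain.

\begin{lemma}\label{lem:chain}
With probability at least $3/4$, we have $g_1(x)\ne0$ and $\chi_r(x)\,v_r(g_1(x))>0$.
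\end{lemma}

\begin{proof}
Call a check \emph{active} if $b=\theta_j$. There are $6r$ active checks. Let $x$ be good. For $0\le j\le r$, we have $v_j(f^*(x))=\chi_j(x)$ and $v_j(f_1(x))=0$.

If $\sigma=x_{j,\theta_j}$, both kinds of active check vanish at $f^*(x)$ and at $f_1(x)$. If $\sigma\ne x_{j,\theta_j}$, the feature check equals $2$ at both predictions, and the link checks are at most $0$ at both. In all cases, $f_1$ induces the optimal action for every auditor of an active check.

For an active check $T$, define its violation by
\[
V_T(x)=\min\{1,\,T(g_1(x))^+\}
\]
if $x$ is good, $g_1(x)\ne0$ and $T(f^*(x))\le0$. Set $V_T(x)=0$ otherwise. When $V_T(x)>h$, the auditor with fee $h$ bets under $g_1$. By \eqref{eq:bet}, this costs at least $(\rho/4)hM$ more than passing. Thus \eqref{eq:harm} gives $h\Pr[V_T>h]\le12\eps/\rho$.

Every $V\in[0,1]$ satisfies $V\le2^{-k}+\sum_hh\,\mathbf 1[V>h]$, where the sum is over the $k$ fees. By \eqref{eq:params},
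\[
\E\sum_{T\text{ active}}V_T\le6r\Big(2^{-k}+\frac{12k\eps}\rho\Big)\le\frac1{100}.
\]
By Markov's inequality, $\sum_TV_T(x)<1/4$ with probability at least $0.96$.

Take such an $x$ that also satisfies Lemma~\ref{lem:source}. These points have mass at least $0.77$. For each $j$, consider the active feature check and link check with $\sigma=x_{j,\theta_j}$ and $\xi=-\chi_j(x)$. Their sum is $\chi_{j-1}(x)v_{j-1}-\chi_j(x)v_j$. Both vanish at $f^*(x)$, and no violation at $x$ is truncated, so each satisfies $T(g_1(x))\le V_T(x)$. Summing over $j$ yields
\[
v_0(g_1(x))-\chi_r(x)\,v_r(g_1(x))<1/4 .
\]
The claim follows because $v_0(g_1(x))\ge1/4$.
\end{proof}

It remains to show that a round reveals little about $\theta$. Let $w=\lceil\log_2(40r^2Q/\tau^2)\rceil=O(\lambda)$.

\begin{lemma}\label{lem:hide}
Let $\theta$ be uniform, and fix a deterministic $(R,Q,\tau)$-procedure with $Rw\le r$. There is an answering rule whose answers in round $t$ depend only on $\theta_1,\dots,\theta_{tw}$, and whose answers are all valid with probability at least $0.9$.
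\end{lemma}

\begin{proof}
Let $f^\circ(x)=\pt((1,1),x,\chi(x))$ for every $x$, with no resetting. It equals $f^*$ on good points. Elsewhere, Cauchy--Schwarz gives $\|f^\circ(x)-f^*(x)\|_1\le M\sqrt{2/256+3r\rho^2}\le\Lambda$. By Lemma~\ref{lem:basic}, the true value of a query $\phi$ is therefore within $\tau/2$ of
\[
\frac{\E\ip{f^\circ(x)}{\phi(x)}}\Lambda=A(\phi)+\frac{\rho M}\Lambda\sum_{j=1}^r\E[\chi_j\phi_j].
\]
Here $A(\phi)$ does not depend on $\theta$, and $\phi_j(x)=\ip{\phi(x)}{\mathbf v_j}/d\in[-1,1]$. In round $t$, we answer with this expression after omitting the terms with $j>tw$. If the procedure is undefined on some invalid answers, extend it arbitrarily.

By induction, the queries of round $t$ are determined by $\theta_1,\dots,\theta_{(t-1)w}$. Condition on these bits. For $j>tw$, the parity $\chi_j$ is uniform over at least $2^w$ distinct parities. Parseval's identity gives $\E_\theta\big[(\E_x[\chi_j\phi_j])^2\big]\le2^{-w}$. The omitted part thus has second moment at most $\rho^2r^22^{-w}\le r2^{-w}$. It exceeds $\tau/2$ in absolute value with probability at most $4r2^{-w}/\tau^2$. A union bound over at most $rQ$ queries completes the proof.
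\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
If $c$ is small enough relative to $c_1$, then $R_0\ge1$ implies $r\ge10$ and $(r-5)/w\ge R_0$. Items 1 and 2 follow from \eqref{eq:params} and Lemma~\ref{lem:basic}.

Suppose that $Rw\le r-5$. Draw $\theta$ uniformly, fix the procedure's coins, and run it with the rule of Lemma~\ref{lem:hide}. Its output depends only on the first $Rw$ bits of $\theta$. Condition on these bits, which leaves at least $32$ equally likely secrets.

Let $\widehat g(x)$ be the sign of $v_r(g_1(x))$, taken to be $1$ where this is zero or undefined. If the output is a reconciliation for $\theta$, then Lemma~\ref{lem:chain} gives $\E[\widehat g\chi_r]\ge1/2$. Distinct secrets give distinct parities $\chi_r$, so by Parseval's identity this holds for at most four secrets. The run therefore succeeds with probability at most $1/8$.

Now replace every invalid answer by the exact value. The new rule is valid, and it changes the run with probability at most $0.1$. Averaging over the coins, there is a secret for which the procedure succeeds with probability at most $1/8+0.1<2/3$. Hence a procedure that finds a reconciliation for every secret has $R>(r-5)/w\ge R_0$.
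\end{proof}

\section{Proofs of Section~\ref{sec:upper}: Reconciling in the Optimal Number of Rounds}\label{app:upper}

For every $j\in\{0,\dots,m\}$ and $q,q'\in\cP$, the definitions give the following property:
\begin{equation}\label{eq:costs}
\begin{gathered}
y\mapsto c_j(q,y)-c_j(q',y)\text{ is affine with gradient in }[-1/\Lambda,1/\Lambda]^d,\\
\text{takes values in $[-1,1]$ on $\cP$, and is at most $0$ at $y=q$.}
\end{gathered}
\end{equation}
In particular, any two estimates for the same objective differ by at most $2$. So $|u_j^n|\le2$ and $S_j\le2$ throughout. We use the standard regret bound for exponential weights.

\begin{fact}[{\cite[Theorem 2.2]{CBL}}, rescaled]\label{fact:hedge}
For every step size $\gamma>0$, there is a learner that chooses $q_t\in\cP$ from the past vectors $z_1,\dots,z_{t-1}\in[-1,1]^d$ and satisfies, for all $J$ and all $y\in\cP$,
\[
\sum_{t=1}^J\frac{\ip{q_t-y}{z_t}}\Lambda\le\frac{\ln d}\gamma+\frac{\gamma J}2 .
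\]
\end{fact}

On the simplex, the learner uses $d$ experts. On the cube, it uses two experts in each coordinate. We first apply it to construct $\Pool$.

\begin{lemma}\label{lem:pool}
Given weights $w_0,\dots,w_m\ge0$, not all zero, and randomized predictors $H_0,\dots,H_m$, one can compute without queries a randomized predictor $G=\Pool(w,H)$ such that
\[
\sum_{j=0}^mw_j\big(C_j(G)-C_j(H_j)\big)\le\tau\sum_{j=0}^mw_j .
\]
\end{lemma}

\begin{proof}
Normalize the weights to sum to $1$, and fix $x$. Define
\[
D_q(y)=\sum_jw_j\,\E_{q'\sim H_j(x)}[c_j(q,y)-c_j(q',y)].
\]
Run the learner with $\gamma=\tau$ for $J=\lceil2\ln d/\tau^2\rceil$ steps, giving it $z_t=-\Lambda\nabla D_{q_t}$. By \eqref{eq:costs}, $z_t\in[-1,1]^d$ and $D_{q_t}(q_t)\le0$. Hence $D_{q_t}(y)\le\ip{q_t-y}{z_t}/\Lambda$ for all $y\in\cP$, and the average over $t$ is at most $\tau$. Let $G(x)$ be uniform on $q_1,\dots,q_J$. Take $y=f^*(x)$ and average over $x$.
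\end{proof}

Requirement (R1) allows no error. We make room for it by finding a strict improvement in accuracy at the outset.

\begin{lemma}\label{lem:start}
With at most one round of $O(m)$ queries, one can obtain either a reconciliation, or targets and champions with $S_0\ge\zeta$ and $S_j=0$ for $j\in[m]$.
\end{lemma}

\begin{proof}
If $(f_1,f_2)$ satisfies (R3), which can be checked from $\mu$, return it. Otherwise, some disagreement event has mass at least $\eta$. On it, $\ip{f_1-f_2}{\ell_{a'}-\ell_a}>\alpha\Lambda$, so $\E\|f_1-f_2\|_2^2\ge\eta\alpha^2\Lambda^2/d$. The midpoint $\bar f=(f_1+f_2)/2$ then satisfies
\begin{equation}\label{eq:mid}
C_0(\bar f)=\frac{C_0(f_1)+C_0(f_2)}2-\frac{\E\|f_1-f_2\|_2^2}{8\Lambda}\le\frac{C_0(f_1)+C_0(f_2)}2-2\zeta .
\end{equation}

For $i\in\{1,2\}$ and $\ell\in\cL$, let $z(x)=\ell_{\pi_\ell(f_i(x))}-\ell_{\pi_\ell(f_{3-i}(x))}$. Let $f_{i,\ell}$ be the Euclidean projection of $f_i+(\eps\Lambda/d)z$ onto $\cP$. Suppose that $L_\ell(f_i)>L_\ell(f_{3-i})+\eps\Lambda$. Since $\ip{f_i}z\le0$, we have $\E\ip{f^*-f_i}z>\eps\Lambda$. Also $\|z\|_2^2\le d$. Expanding the square gives $B(f_{i,\ell})\le B(f_i)-\eps^2\Lambda^2/d$, and so
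\begin{equation}\label{eq:patch}
C_0(f_{i,\ell})\le C_0(f_i)-2\zeta .
\end{equation}

In one round, test $f_1$ and $f_2$, and estimate $C_0$ for the candidates $\bar f$ and $f_{i,\ell}$. If a candidate's estimate is at most $b_0^*-\zeta$, make it $H_0$. For $j\in[m]$, let $H_j$ be an input that attains $b_j^*$.

Otherwise, say $f_1$ attains $b_0^*$. Since $2\tau<\zeta$, every candidate has $C_0>C_0(f_1)-2\zeta$. By \eqref{eq:mid}, $B(f_1)\le B(f_2)$. By \eqref{eq:patch}, $L_\ell(f_1)\le L_\ell(f_2)+\eps\Lambda$ for every $\ell$. So $(f_1,f_1)$ is a reconciliation.
\end{proof}

Starting from these champions, we seek a randomized predictor $G$ with
\begin{equation}\label{eq:goal}
C_0(G)\le\min_iC_0(f_i)-\frac\zeta4,\qquad C_j(G)\le\min_iC_j(f_i)+\frac\eps2\quad(j\in[m]).
\end{equation}

\subsection{Analysis of Algorithm 1}

Within a phase, $b_j$ and $S_j$ denote their values after Step 1. Surpluses never decrease, so $\zeta\le S_0\le2$ at all times.

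\begin{lemma}\label{lem:count}
At most $4N^2\ln d+\log_2(2/\zeta)$ phases are not accepted.
\end{lemma}

\begin{proof}
In a refuted phase, the vectors $z(x)$ given to the learners satisfy
\[
\frac{\E\ip{p(x)-f^*(x)}{z(x)}}\Lambda=\sigma\big(C_j(G;p)-C_j(G)\big)>\frac1N-\tau\ge\frac3{4N}.
\]
After $J$ refutations, apply Fact~\ref{fact:hedge} with $y=f^*(x)$ and average over $x$. This gives $3J/(4N)\le N\ln d+J/(2N)$, so $J\le4N^2\ln d$. Any other phase that is not accepted has some $u_0^n<-S_0$, and then Step 6 at least doubles $S_0$.
\end{proof}

We next analyze one accepted phase. Let $W_j$ be the weights at its start. For $1\le n\le N+1$, define the weights that the tested values would have produced, and their sum:
\[
W_j^n=W_j\exp\Big(\frac1{16}\sum_{n'<n}\psi(u_j^{n'})\Big),\qquad \Phi^n=\sum_{j\in[m]}W_j^n .
\]

\begin{lemma}\label{lem:phase}
In an accepted phase, the following hold for every $n\in[N]$.
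\begin{enumerate}
\item $u_j^n\ge-2/N$ for all $j\in[m]$.
\item $\widehat C_0(G^n)\le b_0^*-\zeta/2$.
\item $\Phi^{n+1}\le(1+\delta^n/8)\,\Phi^n$, where $\delta^n=\dfrac{8(u_0^n)^-}{NS_0}+\dfrac1{TN}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:costs}, $C_j(G^n;p)\ge C_j(p;p)$. The phase is not refuted, so $\widehat C_j(G^n)\ge\widehat C_j(p)-2/N$. Step 1 ensures $\widehat C_j(p)\ge b_j$, which proves item 1.

Let $w$ be the weights used to form $G^n$. Write $V=\sum_{j\in[m]}w_j$ and $u=u^n$. Lemma~\ref{lem:pool}, together with the two estimation errors, gives
\begin{equation}\label{eq:poolineq}
w_0u_0+\sum_{j\in[m]}w_ju_j\le3\tau(V+w_0),\qquad\text{where } w_0=\frac{8V}{NS_0}.
\end{equation}
Using item 1 and $\tau\le\zeta/(27TN)$,
\[
u_0\le\Big(\frac2N+3\tau\Big)\frac{NS_0}8+3\tau\le\frac{S_0}4+\frac{S_0}8+\frac{S_0}8=\frac{S_0}2 .
\]
Since $\widehat C_0(G^n)=b_0^*-S_0+u_0$, item 2 follows.

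For item 3, all sums are over $j\in[m]$. We have $3\tau(1+w_0/V)\le27\tau/\zeta\le1/(TN)$, so \eqref{eq:poolineq} implies
\[
\sum_jw_ju_j^+\le\sum_jw_ju_j^-+V\delta^n .
\]
The function $\psi$ is $3$-Lipschitz, and each simulated value is within $1/N$ of the tested one. Hence $w_j/W_j^n\in[e^{-3/16},e^{3/16}]$. As $e^{3/8}<3/2$,
\begin{equation}\label{eq:transfer}
\sum_jW_j^nu_j^+\le\frac32\Big(\sum_jW_j^nu_j^-+\Phi^n\delta^n\Big).
\end{equation}
We have $e^t\le1+\frac43t$ on $[0,\frac18]$ and $e^{-t}\le1-\frac23t$ on $[0,\frac38]$. Since $|u_j|\le2$, it follows that
\[
e^{\psi(u_j)/16}\le1+\frac{u_j^+}{12}-\frac{u_j^-}8 .
\]
Multiply by $W_j^n$, sum over $j$, and apply \eqref{eq:transfer}. The terms in $u_j^-$ cancel, leaving item 3.
\end{proof}

The potential $\Phi$ controls the sum of $\psi(u_j)$, in which gains count three times. The surplus created by ratcheting pays for the two extra copies.

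\begin{lemma}\label{lem:main}
The output of Algorithm 1 satisfies \eqref{eq:goal}.
\end{lemma}

\begin{proof}
The bound on $C_0$ follows from Lemma~\ref{lem:phase}(2) and $2\tau\le\zeta/4$.

Number the accepted phases $t=1,\dots,T$. Below, $\sum$ without a subscript runs over all $TN$ of their steps. In phase $t$, let $\nu_t=\max_n(u_0^n)^-/S_0\in[0,1]$. Step 6 multiplies $S_0$ by $1+\nu_t\ge2^{\nu_t}$. Hence $\sum_t\nu_t\le\log_2(2/\zeta)$, and
\[
\sum\delta^n\le8\log_2(2/\zeta)+1 .
\]
The weights $W_j$ change only in accepted phases, and initially sum to $m$. By Lemma~\ref{lem:phase}(3), each $j\in[m]$ satisfies
\begin{equation}\label{eq:psi}
\sum\psi(u_j^n)\le16\ln m+2\sum\delta^n\le\Gamma-6 .
\end{equation}

Fix $j\in[m]$, and let $\gamma_t=\max_n(u_j^n)^-$ in phase $t$. By Lemma~\ref{lem:phase}(1), $\gamma_t\le2/N$. Step 6 adds $\gamma_t$ to $S_j$, so in phase $t$ we have $S_j\ge\gamma_1+\dots+\gamma_{t-1}$. At every step,
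\[
\widehat C_j(G^n)-b_j^*=u_j^n-S_j=\psi(u_j^n)+2(u_j^n)^--S_j .
\]
Summing and using \eqref{eq:psi},
\[
\sum\big(\widehat C_j(G^n)-b_j^*\big)\le\Gamma-6+N\sum_{t=1}^T\big(2-(T-t)\big)\gamma_t\le\Gamma-6+N(2\gamma_T+\gamma_{T-1})\le\Gamma .
\]
The mixture therefore has $C_j(G)-\min_iC_j(f_i)\le\Gamma/(TN)+2\tau\le\eps/2$.
\end{proof}

\subsection{Few Decision-Makers}

\begin{lemma}\label{lem:cut}
From the champions of Lemma~\ref{lem:start}, one can achieve \eqref{eq:goal} in at most $J=\lceil3m\ln(16/\zeta)\rceil$ rounds of $m+1$ queries.
\end{lemma}

\begin{proof}
Keep the champions fixed. Let $\mathcal K_1$ be the $m$-dimensional simplex of weight vectors. In round $t$, let $w^t$ be the centroid of $\mathcal K_t$. Test $G^t=\Pool(w^t,H)$, and set $u_j^t=\widehat C_j(G^t)-b_j$. By Lemma~\ref{lem:pool}, $\ip{w^t}{u^t}\le3\tau$.

It suffices to find a mixture of the vectors $u^t$ whose coordinates are all at most $\zeta/2$. The same mixture of the $G^t$ then satisfies \eqref{eq:goal}, because $S_0\ge\zeta$, $2\tau\le\zeta/4$ and $\zeta\le\eps/2$. If all coordinates of $u^t$ are equal, then $u^t$ alone suffices and we stop. Otherwise, let
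\[
\mathcal K_{t+1}=\{w\in\mathcal K_t:\ip w{u^t}\ge\ip{w^t}{u^t}\}.
\]
Gr\"unbaum's theorem \cite{Grun} states that a hyperplane through the centroid of a convex body leaves at least a $1/e$ fraction of its volume on each side. So $\mathcal K_{J+1}$ has relative volume at most $(1-1/e)^J<(\zeta/16)^m$.

Suppose some $w\in\mathcal K_1$ had $\ip w{u^t}>\zeta/2$ for all $t$. Since $|u_j^t|\le2$, every point of $(1-\zeta/16)w+(\zeta/16)\mathcal K_1$ would have inner product at least $\zeta/4\ge3\tau$ with every $u^t$. This set has relative volume $(\zeta/16)^m$ and would lie in $\mathcal K_{J+1}$, a contradiction. Thus $\max_w\min_t\ip w{u^t}\le\zeta/2$, and the minimax theorem supplies the mixture.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

It remains to remove the randomization.

\begin{lemma}\label{lem:round}
Given a randomized predictor $G$, one round of at most $d/\mu_0$ queries yields a deterministic predictor $g$ such that, with probability at least $9/10$, $C_j(g)\le C_j(G)+\zeta/4$ for all $j=0,\dots,m$.
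\end{lemma}

\begin{proof}
For each $x$ with $\mu(x)\ge\mu_0$, query each label coordinate on the event $\{x\}$. This determines $f^*(x)$ to within $\Lambda\tau/\mu_0$ in every coordinate. Let $g(x)\in\cP$ be any point consistent with these answers, so that $\|g(x)-f^*(x)\|_1\le2d\Lambda\tau/\mu_0$. By \eqref{eq:costs}, for every $j$ and $q'\in\cP$,
\[
c_j(g(x),f^*(x))-c_j(q',f^*(x))\le2d\tau/\mu_0\le\zeta/8 .
\]

At all other points, draw $g(x)\sim G(x)$ independently. The contribution of such a point to $C_j(g)$ lies in an interval of length $\mu(x)$, and these lengths satisfy $\sum_x\mu(x)^2\le\mu_0$. By Hoeffding's inequality, the total exceeds its mean by $\zeta/8$ with probability at most $\exp(-\zeta^2/(32\mu_0))=1/(10(m+1))$. Take a union bound over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:start}, and stop if it returns a reconciliation. Otherwise, obtain $G$ satisfying \eqref{eq:goal}. Use Lemma~\ref{lem:cut} if $m<\eps^{-2/3}$, and Algorithm~1 with Lemma~\ref{lem:main} if not. Round $G$ to $g$ by Lemma~\ref{lem:round}, and output $(g,g)$.

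Requirement (R3) holds because the outputs coincide. With probability at least $9/10$, we have $C_0(g)\le\min_iC_0(f_i)$ and $C_j(g)\le\min_iC_j(f_i)+\eps$ for all $j\in[m]$. These are (R1) and (R2).

By Lemma~\ref{lem:count}, the number of rounds used by Algorithm~1 is at most
\[
2\big(T+4N^2\ln d+\log_2(2/\zeta)\big)=O\Big(\eps^{-2/3}\ln\frac{md}{\alpha\eta\eps}\Big).
\]
Lemma~\ref{lem:cut} uses $O(m\ln(1/\zeta))$ rounds, and the first and last steps add two. Every round has $O(mN+d/\mu_0)$ queries, and $1/\tau$ is polynomial by its definition.
\end{proof}

\end{document}
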